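\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A note on sign patterns that force surjectivity\\ of piecewise affine mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise affine function $F:\R^n\to\R^n$ is known to be surjective if its Jacobian determinant has one and the same nonzero sign on the unbounded cells of a corresponding subdivision. We ask which other distributions of signs guarantee surjectivity. For triangulations of the plane and simplicial fans in $\R^3$ the exact condition is that the sign be constant on the cells with full-dimensional recession cone. If simpliciality is dropped, or the dimension is raised, recognizing such patterns becomes complete for the universal theory of the reals. The construction also gives a pattern on $24$ planar cells all of whose realizations are surjective and of degree zero.
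\end{abstract}

\section{Introduction}

Our polyhedral terminology is that of \cite{ziegler}.

A \emph{subdivision} $\cP$ of $\R^n$ is a finite cover by $n$-dimensional pointed convex polyhedra, its \emph{cells}, any two of which are disjoint or meet in a common face. A cell is \emph{simplicial} if it has the form $\conv(p_0,\dots,p_k)+\cone(r_{k+1},\dots,r_n)$, and \emph{wide} if its recession cone has dimension $n$. We call $\cP$ a \emph{triangulation} if all cells are simplicial, and a \emph{fan} if all cells are cones with apex $0$.

A \emph{map on} $\cP$ is a continuous function $F:\R^n\to\R^n$ which is affine on each cell $P$, with linear part $A_P$. It is \emph{nonsingular} if all $A_P$ are invertible. In this case $\sigma(P):=\sign\det A_P$ is the \emph{pattern} of $F$, and $F$ is a \emph{realization} of $\sigma$. A pattern \emph{forces surjectivity} if it has a realization and all its realizations on $\cP$ are surjective.

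Constant patterns, which belong to the coherently oriented maps, force surjectivity \cite{scholtes}. Radons \cite[Prop.~3.6]{radons} shows that constancy on the unbounded cells is enough; a criterion of this kind also occurs in the theory of resistor networks \cite{ofk}. He points out that for $n=1$ the condition is necessary as well, and claims no converse for larger $n$. For individual maps there is none, as a surjective map may fold at infinity. But the criterion reads only signs, so the natural converse concerns patterns: \emph{which patterns force surjectivity?}

A small extension of the argument in \cite{radons} shows that constancy on the wide cells suffices. We determine when this condition is also necessary, and prove that in all other dimensions the question is as hard as deciding that a system of real polynomial inequalities has no solution.
\begin{center}
\begin{tabular}{l|c|c}
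 & forcing $\Leftrightarrow$ constant on wide cells & forcing is $\forall\R$-complete\\ \hline
subdivisions & $n=1$ & each $n\ge2$\\
triangulations & $n\le2$ & each $n\ge3$\\
fans & $n\le2$ & each $n\ge3$\\
simplicial fans & $n\le3$ & each $n\ge4$
\end{tabular}
\end{center}

The hardness holds when a realization is supplied with the pattern. Thus, in the range of the last column, no criterion with efficiently checkable certificates captures all forcing patterns, unless $\mathsf{NP}=\mathsf{coNP}$. By contrast, for fixed $n$ a single map, given cell by cell, can be tested for surjectivity in polynomial time, by sampling the arrangement of the facet hyperplanes of the image cells. The hardness results of \cite{fgs,myrisiotis} concern single maps which are encoded succinctly by neural networks. Surjections of degree zero play a role in \cite{myrisiotis}. We will see that signs alone can force a map to be one.

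Section~\ref{sec:basics} collects the facts we need. Section~\ref{sec:low} proves the middle column of the table, using the contraction and vertex splitting technique of rigidity theory \cite{whiteley}. Section~\ref{sec:main} proves the last column. It starts from the known link between order types and sign matrices of rank three \cite{basri,bk}, and uses the familiar device of doubling rows to raise the rank of a sign matrix.

\section{Degree and Order Type Basics}\label{sec:basics}

Let $F$ be a map on $\cP$. If $F$ is nonsingular, we call $y$ a \emph{regular value} if it has no preimage on the boundary of a cell. We will use the following facts.
\begin{enumerate}
\item[(F1)] For nonsingular $F$, the sum of $\sign\det A_P$ over the cells with $y\in F(P)$ is the same for all regular values $y$. If this \emph{degree} is nonzero, $F$ is surjective \cite[Lemma~3.1, Cor.~3.2]{radons}.

\item[(F2)] If $P$ is not wide, the affine function defining one of its facets is bounded on $P$. So $P$ and $F(P)$ each lie between two parallel hyperplanes. For nonsingular $F$, comparing volumes in large balls shows that every translate of an $n$-dimensional convex cone contains a regular value without preimages in the cells that are not wide.

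\item[(F3)] Call $F$ \emph{one-sided} if $h(F(x))\ge c\Vert x\Vert-C$ for some linear functional $h$ and constants $c,C>0$. Equivalently, $h(A_Pr)>0$ whenever $r$ spans an extreme ray of the recession cone of a cell $P$. A one-sided map is not surjective.

\item[(F4)] For all small $t>0$ the map $F+t\,\mathrm{id}$ is nonsingular, since $\det(A_P+tI)$ is a monic polynomial in $t$. It retains the nonzero determinant signs of $F$, and it is one-sided if $F$ is. If $F$ is nonsingular and omits $y$, then $\Vert F(x)-y\Vert\ge c(1+\Vert x\Vert)$ for some $c>0$, so $F+t\,\mathrm{id}$ omits $y$ too.
\end{enumerate}

For $b_1,\dots,b_4\in\R^3$ and $[ijk]:=\det(b_i,b_j,b_k)$, Cramer's rule reads
\begin{equation}\label{eq:cramer}
[234]\,b_1-[134]\,b_2+[124]\,b_3-[123]\,b_4=0 .
\end{equation}
Suppose no bracket vanishes, and let $c$ be the sign vector of the four coefficients. By Gordan's alternative, a vector in $\{\pm\}^4$ is the sign vector of a linear functional on $b_1,\dots,b_4$ if and only if it differs from $\pm c$.

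The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. Their complements form $\forall\R\supseteq\mathsf{coNP}$. A \emph{simple order type} $\chi$ assigns a sign $\chi_{ijk}\in\{\pm\}$ to all $1\le i<j<k\le N$, where $N\ge4$. It is \emph{realizable} if these are the orientations of the triples of $N$ points in the plane. Deciding realizability is $\exists\R$-complete \cite{mnev,shor}; see also \cite[Sec.~4]{matousek}.

\section{Low dimensions}\label{sec:low}

\begin{lemma}\label{lem:wide}
In any dimension, a nonsingular map whose pattern is constant on the wide cells is surjective.
\end{lemma}
\begin{proof}
The recession cones of the cells cover $\R^n$, so some cell is wide. By (F2) its image contains a regular value all of whose preimages lie in wide cells. Hence the degree is nonzero, and (F1) applies.
\end{proof}

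Let $K$ be an oriented triangulated surface with a sign on each triangle. A \emph{placement} assigns a vector $v_p\in\R^3$ to each vertex $p$, such that $\det(v_p,v_q,v_r)$ has the prescribed sign for every positively oriented triangle $pqr$.

\begin{lemma}\label{lem:place}
\begin{enumerate}
\item[(a)] If $K$ is a sphere and both signs occur, there is a placement in which all first coordinates are positive.
\item[(b)] Let $K$ be a disc which has an interior vertex, and in which no interior edge joins two boundary vertices. If both signs occur among the triangles with a boundary edge, there is a placement in which the interior vertices have positive last coordinate and the boundary vertices have the form $(1,t,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the number of vertices.

Suppose $K$ is the boundary of a tetrahedron. Choose numbers $c_1,\dots,c_4$ with sum zero, where $c_i$ has the sign of the triangle opposite to vertex $i$. Choose $v_1,\dots,v_4$ with first coordinate $1$ which span $\R^3$ and satisfy $\sum c_iv_i=0$. By \eqref{eq:cramer} the oriented determinants are $\mu c_i$ for some $\mu\ne0$. If $\mu<0$, negate the second coordinate.

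Suppose in (b) that no edge joins two interior vertices. Then the link of an interior vertex is the boundary cycle, so $K$ is a wheel. Place the hub at $(0,0,1)$ and the boundary vertices at $(1,t_i,0)$. The determinants are the cyclic differences $t_{i+1}-t_i$, which can have any nonconstant sequence of signs.

In the remaining cases we find an edge $ux$ which lies in no $3$-cycle other than the boundaries of its two triangles.

In (a), fix adjacent triangles $abc$ and $abd$ of opposite signs, and regard $abc$ as the outer face of a plane graph. Among the $3$-cycles that enclose a vertex, such as $abc$ itself, take one that encloses the fewest triangles. Let $u$ be an enclosed vertex, so $u\notin\{a,b,c\}$, and let $x\notin\{a,b\}$ be a neighbor of $u$. Every $3$-cycle through $u$ encloses fewer triangles, hence no vertex. So $ux$ is as required, and it is not an edge of $abc$ or $abd$.

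In (b) we want $u$ and $x$ to be interior. If no $3$-cycle through two interior vertices encloses a vertex, any edge between interior vertices will do. Otherwise take such a cycle that encloses the fewest triangles. Let $u,u'$ be interior vertices on it, and let $uu'x$ be the enclosed triangle at $uu'$. Then $x$ is enclosed, and $ux$ is as required by minimality.

Contract $ux$ to a vertex $w$. This removes two triangles $uxp$ and $xuq$, and the resulting triangulation satisfies the same hypotheses. Take a placement of it as in the statement. After a perturbation of the permitted form, $v_w,v_p,v_q$ are linearly independent. Put
\[
v_u=v_w,\qquad v_x=v_w+\varepsilon(\pm v_p\pm v_q).
\]
The four choices give all four pairs of signs on $uxp$ and $xuq$. All other conditions persist for small $\varepsilon>0$.
\end{proof}

\begin{proposition}\label{prop:low}
Let $\cP$ be a subdivision of $\R$, a triangulation of $\R^2$ (for instance a planar fan), or a simplicial fan in $\R^3$. Every $\sigma:\cP\to\{\pm\}$ which is not constant on the wide cells has a one-sided realization. Hence the pattern of a nonsingular map on $\cP$ forces surjectivity if and only if it is constant on the wide cells.
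\end{proposition}
\begin{proof}
For $n=1$ take the slopes $\pm1$ given by $\sigma$. A simplicial fan in $\R^3$ triangulates the unit sphere, and we send the unit vectors of its rays to the vectors of Lemma~\ref{lem:place}(a).

For a triangulation of $\R^2$ consider the closed cones over the sets $P\times\{1\}$. They are simplicial and cover the closed upper half-space. They also meet in common faces, because a common recession direction of two disjoint cells is interior to neither recession cone. So they triangulate a hemisphere as in Lemma~\ref{lem:place}(b). Interior vertices correspond to vertices of $\cP$, boundary vertices to directions of unbounded edges, and triangles with a boundary edge to wide cells. Scale the interior vectors of the placement to last coordinate $1$. The first two coordinates then prescribe images of all vertices and directions, and interpolation gives a realization of $\sigma$. It is one-sided with respect to the first coordinate.

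The last statement follows from (F3) and Lemma~\ref{lem:wide}.
\end{proof}

\section{Main result}\label{sec:main}

From now on $n\ge2$ is fixed. We will subdivide cells in a way that conceals their determinant signs. Depending on the signs given to the new pieces, the concealed sign either becomes irrelevant, or can be wrong only at the price of a very large image.

Call a cell \emph{plain} if it is simplicial, a \emph{truncated sector} (a wide planar cell with three edges), a quadrilateral, or a cone in $\R^3$ over a quadrilateral. Write such a cell as $P=\{\ell_1\ge0,\dots,\ell_k\ge0\}$, with one affine function for each facet. In the first two cases the $\ell_i$ are linearly independent. In the last two cases any three of them are, and we number them cyclically. Fix $z\in\inte P$ and scale so that $\ell_i(z)=1$ for all $i$, except that $\ell_4(z)=2$ in the last two cases. Put
\[
\varphi:=\min_i\ell_i,\qquad P_i:=\{x\in P:\varphi(x)=\ell_i(x)\},\qquad T_v(x):=x+\varphi(x)v .
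\]
We call $P_1,\dots,P_k$ the \emph{roof} of $P$. Since $P_i\cap\partial P$ is the $i$-th facet of $P$, replacing cells by their roofs turns a subdivision into a subdivision. Fans remain fans. Triangulations remain triangulations, as the roof of a simplicial cell is its stellar subdivision at $z$ or, if the cell is wide, at the ray from its apex through $z$. The determinant of $T_v$ on $P_i$ is
\[
\lambda_i:=1+\nabla\ell_i\cdot v .
\]

\begin{lemma}\label{lem:roof}
Every continuous $F:P\to\R^n$ which is affine on each $P_i$ has the form $G+\varphi w$, with $G$ affine and $w\in\R^n$. If the linear part $A$ of $G$ is invertible, then $F=G\circ T_v$ for $v=A^{-1}w$.
\end{lemma}
\begin{proof}
Let $F_i$ be the affine function active on $P_i$. If $P_i$ and $P_j$ share a facet, then $F_i-F_j=(\ell_i-\ell_j)w_{ij}$ for a vector $w_{ij}$. If three pieces pairwise share facets, their three differences sum to zero, and linear independence shows that the three vectors agree.

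If all $\ell_i$ are independent, any two pieces share a facet near $z$. In the other cases this holds for $P_1,P_2,P_3$, and $P_4$ shares facets with $P_1$ and $P_3$ near $\partial P$. So all $w_{ij}$ equal one vector $w$, and $G:=F_i-\ell_iw$ does not depend on $i$.
\end{proof}

\begin{lemma}\label{lem:trap}
If $P$ is wide, there is a $v$ for which all $\lambda_i$ are negative. For every such $v$, the map $T_v$ is a bijection from $P$ onto $\R^n\setminus\inte P$.
\end{lemma}
\begin{proof}
Take for $-v$ a long vector in the interior of the recession cone. If all $\lambda_i<0$, every $\ell_i$ has slope greater than $1$ along $-v$. So each line parallel to $v$ meets $P$ in a ray $\{p-tv:t\ge0\}$, whose only point on $\partial P$ is $p$. We have $T_v(p-tv)=p+(\varphi(p-tv)-t)v$, and the coefficient of $v$ increases strictly from $0$ to $\infty$. Thus the ray is mapped bijectively onto the opposite ray.
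\end{proof}

\begin{lemma}\label{lem:free}
For every plain cell $P$ there is a $\tau\in\{\pm\}^k$ with the following property. For each invertible affine $G$ there is a $v$ such that $G\circ T_v$ has sign $\tau_i$ on $P_i$ for all $i$. If $G$ is one-sided on $P$ with respect to $h$, then $v$ can be chosen so that $G\circ T_v$ is as well.
\end{lemma}
\begin{proof}
Let $A$ be the linear part of $G$. It suffices to attain both $\tau$ and $-\tau$ as the sign vector of $(\lambda_i)$ while preserving one-sidedness. Let $M$ be large.

If $P$ is not wide, choose $\xi$ with all $\nabla\ell_i\cdot\xi\neq0$, let $\tau$ consist of the signs of these numbers, and take $v=\pm M\xi$. One-sidedness is preserved because $\varphi$ is bounded on $P$.

If $P$ is a cone over a quadrilateral, let $r$ and $r'$ span its rays $\ell_3=\ell_4=0$ and $\ell_1=\ell_2=0$. The vectors $v=M^2r-Mr'$ and $v=M^2r'-Mr$ give $\tau=(+,+,-,-)$ and $-\tau$. Both satisfy $h(Av)>0$, so $h\circ G\circ T_v\ge h\circ G$ on $P$.

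Otherwise $P$ is a wide simplicial cell, or a truncated sector whose bounded edge we assign to $\ell_3$. The basis $r_1,\dots,r_n$ dual to $\nabla\ell_1,\dots,\nabla\ell_n$ spans the recession cone. Put $r_0=\sum r_j$. Then $r_0+v=\sum_{j\le n}\lambda_jr_j$, so we may prescribe
\[
(\lambda_1,\dots,\lambda_n)=(-1,M,\dots,M)\quad\text{or}\quad(M^{-1},-M^{-2},\dots,-M^{-2}).
\]
For a truncated sector, $P_3$ is the triangle spanned by $z$ and the bounded edge. The ray from $z$ in direction $r_0$ leaves it, so $\nabla\ell_3\cdot r_0>1$. Also $\nabla\ell_3\cdot r_2>0$. Hence
\[
\lambda_3=1-\nabla\ell_3\cdot r_0+\nabla\ell_3\cdot(\lambda_1r_1+\lambda_2r_2)
\]
is positive for the first choice and negative for the second. So for both types of cell we obtain $\tau=(-,+,\dots,+)$ and $-\tau$. The extreme recession directions of the pieces are $r_1,\dots,r_n$, which are fixed, and $r_0$, which is sent to $r_0+v$. For both choices $h(A(r_0+v))>0$.
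\end{proof}

Let $\cQ$ be a subdivision with plain cells. Suppose that a sign is prescribed for some cells, called \emph{hard}, and for some \emph{soft pairs}, each of which consists of two wide cells with a common facet. No cell is used twice. We define the \emph{refinement} $(\cP,\sigma)$ as follows.
\begin{enumerate}
\item Hard cells are kept, with their signs.
\item Each cell of a soft pair is replaced by its roof. All pieces get the sign of the pair.
\item Every other cell is replaced by its roof, with the signs $\tau$ of Lemma~\ref{lem:free}.
\end{enumerate}

\begin{lemma}\label{lem:refine}
\begin{enumerate}
\item[(a)] Every map $G$ on $\cQ$ with the prescribed signs on the hard cells yields a realization of $\sigma$.
\item[(b)] If, moreover, $G$ is one-sided and has the prescribed sign on both cells of each soft pair, then $\sigma$ has a nonsurjective realization.
\item[(c)] If $\sigma$ has a nonsurjective realization, some map on $\cQ$ has the prescribed sign on every hard cell and on at least one cell of each soft pair.
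\end{enumerate}
\end{lemma}
\begin{proof}
Write $G_P$ for the affine function of $G$ on $P$. In (a) and (b) we may assume by (F4) that $G$ is nonsingular. On each subdivided cell replace $G$ by $G_P\circ T_v$, which changes nothing on $\partial P$. In a soft pair take $v=0$ if $G_P$ has the prescribed sign, and take $v$ from Lemma~\ref{lem:trap} if not. On the other cells use Lemma~\ref{lem:free}. The result realizes $\sigma$, and in (b) it is one-sided.

For (c), let $F$ be a nonsurjective realization. The affine functions supplied by Lemma~\ref{lem:roof} agree with $F$ on the boundaries of their cells. Together with $F$ on the hard cells they therefore form a map $G$ on $\cQ$. Adding $t\,\mathrm{id}$ to both $F$ and $G$, we may assume by (F4) that $G$ is nonsingular. Suppose that $G$ has the wrong sign on both cells $P,P'$ of a soft pair. Then all $\lambda_i$ are negative on both roofs, and Lemma~\ref{lem:trap} gives
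\[
F(P)=\R^n\setminus G(\inte P),\qquad F(P')=\R^n\setminus G(\inte P').
\]
Now $G_P$ and $G_{P'}$ agree on the hyperplane between $P$ and $P'$ and have equal determinant signs. So $G(\inte P)$ and $G(\inte P')$ lie on opposite sides of its image. Hence $F$ is surjective, a contradiction.
\end{proof}

Next we prepare the signs to be prescribed. A \emph{table} is a matrix in which some positions carry a sign, called an \emph{entry}. Some entries may be \emph{marked}, at most one in each row. For $d\in\{3,4\}$, a \emph{$d$-configuration} assigns independent vectors $a_\rho,a'_\rho\in\R^d$ to each row $\rho$. To each column $j$ it assigns a vector $b_j\in\R^3$ if $d=3$, and independent vectors $b_j,b'_j\in\R^4$ if $d=4$. It \emph{satisfies} the entry at $(\rho,j)$ if that entry is the sign of
\[
D_{\rho j}:=\det(a_\rho,a'_\rho,b_j)\qquad\text{or}\qquad D_{\rho j}:=\det(a_\rho,a'_\rho,b_j,b'_j),
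\]
respectively. A table is \emph{$d$-satisfiable} if some $d$-configuration satisfies all its entries. These are open conditions, so the vectors may then be taken rational and in general position. For $d=3$ a row simply amounts to a nonzero linear functional.

\begin{lemma}\label{lem:tables}
Let $d\in\{3,4\}$. From a simple order type $\chi$ one can compute in polynomial time a table $S_d$, and a rational $d$-configuration satisfying its unmarked entries, such that $S_d$ is $d$-satisfiable if and only if $\chi$ is realizable. The marked entries of $S_3$ lie in its last column, and $S_3$ has a full row of unmarked plus signs.
\end{lemma}
\begin{proof}
\emph{Step 1: the table $S_3$.} Take columns $1,\dots,N$ and a row of plus signs. For all $i<j<k<N$, add one row for each of the $14$ sign vectors on the columns $i,j,k,N$ that differ from
\[
\pm(\chi_{jkN},-\chi_{ikN},\chi_{ijN},-\chi_{ijk}),
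\]
and mark its entry in column $N$. Any three of the vectors $b_j=(j,j^2,1)$ are independent, so with these the unmarked entries can be satisfied by solving linear systems.

If points $p_j$ realize $\chi$, the vectors $b_j=(p_j,1)$ extend to a configuration satisfying $S_3$, by the statement following \eqref{eq:cramer}. Conversely, let $S_3$ be satisfied with the $b_j$ in general position. The same statement shows that $\chi_{pqr}\sign[pqr]$ is constant on the four triples of each set $\{i,j,k,N\}$. These sets link all triples, so it is constant altogether. Because of the row of plus signs, the $b_j$ can be scaled positively into an affine plane. There they realize $\chi$, up to a reflection.

\emph{Step 2: a table $T$ without marks which is $4$-satisfiable if and only if $S_3$ is $3$-satisfiable.} The rows of $T$ are the pairs $(\rho,s)$, where $\rho$ is a row of $S_3$ or a new symbol $0$, and $s\in\{\pm1\}^2$. The columns are the pairs $(j,t)$ with $1\le j\le N$ and $t=\pm1$, and two extra columns. In column $(j,t)$, row $(\rho,s)$ copies position $(\rho,j)$ of $S_3$ if $\rho\ne0$, and has the entry $t$ if $\rho=0$. In the extra columns it has the entries $s_1,s_2$.

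The wedge product on $\Lambda^2\R^4$ has signature $(3,3)$, and the decomposable bivectors are its isotropic vectors. So a $4$-configuration amounts to a choice of nonzero vectors $(p,q)\in\R^3\times\R^3$ with $\Vert p\Vert=\Vert q\Vert$, paired by $p\cdot p'-q\cdot q'$. Denote them by $L_{\rho,s}$ for the rows and by $B_{j,t},X_1,X_2$ for the columns.

Suppose they satisfy $T$. For each $\rho$, pairing with $X_1,X_2$ sends the four vectors $L_{\rho,s}$ into the four open quadrants. Thus $W=\{X_1,X_2\}^\perp$ has dimension $4$ and contains a convex combination $L_\rho$ of them. The pairing of $L_0$ with $B_{j,t}$ has sign $t$. So $L_0\ne0$, and a convex combination $B_j$ of $B_{j,1},B_{j,-1}$ is orthogonal to $L_0$. The $L_\rho$ and $B_j$ define vectors in the three-dimensional space $W/\R L_0$ and in its dual, with the signs required by $S_3$.

Conversely, let the products $u_\rho\cdot b_j$ in $\R^3$ have the signs required by $S_3$. We may assume that no coordinate of these vectors vanishes. Apply $\operatorname{diag}(M,M^{-1},1)$ to the $u_\rho$ and its inverse to the $b_j$, and normalize to length one. For large $M$, each $u_\rho$ is close to $\pm e_1$ and each $b_j$ is close to $\pm e_2$. Then $T$ is satisfied by
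\begin{align*}
L_{\rho,s}&=\bigl(u_\rho,(s_1,s_2,0)/\sqrt2\bigr), & B_{j,t}&=(b_j,-te_3),\\
L_{0,s}&=\bigl(e_1,(s_1,s_2,1)/\sqrt3\bigr), & X_i&=(e_2,-e_i).
\end{align*}

\emph{Step 3: the table $S_4$.} Any seven bivectors are linearly dependent. Hence the table with seven columns whose rows are all $128$ sign vectors is not $4$-satisfiable. Delete entries until a minimal unsatisfiable table $\Gamma$ remains. A single row is always satisfiable, so $\Gamma$ has entries $\gamma,\delta$ in different rows. By minimality and general position, reversing either one of them makes $\Gamma$ satisfiable. Fix rational configurations $C_\gamma$ and $C_\delta$ for these two tables. None of this depends on $\chi$.

For each entry $e$ of $T$ take a copy of $\Gamma$. If necessary, negate the row of $\gamma$, and swap its two vectors in $C_\gamma$ and $C_\delta$, so that $\gamma$ and $e$ have opposite signs. Identify the row and column of $\gamma$ with those of $e$. All other rows and columns of the copy are new. Erase $e$ and $\gamma$, and mark $\delta$. The result is $S_4$. Each marked entry lies in a new row of its own.

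A configuration in general position which satisfies $S_4$ cannot have the sign of $\gamma$ at the position of $e$, since $\Gamma$ is unsatisfiable. So it satisfies $T$.

Conversely, take any configuration for the rows and columns of $T$ whose determinants are nonzero. For each entry $e$ choose $C_\gamma$ if $e$ is satisfied, and $C_\delta$ otherwise. Apply to it the linear map which carries its four vectors at $\gamma$ to the four vectors at $e$. This map has positive determinant. We obtain a configuration which satisfies the unmarked entries of $S_4$, and all entries if the initial one satisfied $T$. Starting with $(e_1,e_2)$ for all rows and $(e_3,e_4)$ for all columns of $T$ gives the required rational configuration.
\end{proof}

\begin{lemma}\label{lem:base}
Consider the following classes, with the indicated value of $d$:
\begin{center}
\begin{tabular}{ll}
{\rm(A)} simplicial fans in $\R^n$, $n\ge4$; $d=4$, & {\rm(B)} fans in $\R^3$; $d=4$,\\
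{\rm(C)} triangulations of $\R^3$; $d=3$, & {\rm(D)} subdivisions of $\R^2$; $d=3$.
\end{tabular}
\end{center}
Each contains a subdivision $\cQ$ of polynomial size with plain cells, among them distinct cells $Q_{\rho j},Q'_{\rho j}$ for all positions of $S_d$, such that:
\begin{enumerate}
\item[(i)] $Q_{\rho j}$ and $Q'_{\rho j}$ share a facet, and they are wide if the entry at $(\rho,j)$ is marked.
\item[(ii)] For every map on $\cQ$, the determinants on these cells have the form $D_{\rho j}$, where the column vectors depend only on $j$, and the row vectors depend only on $\rho$ and on whether the cell is primed.
\item[(iii)] Every $d$-configuration satisfying the unmarked entries yields a one-sided map on $\cQ$ with determinant sign $\sign D_{\rho j}$ on both $Q_{\rho j}$ and $Q'_{\rho j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the rows and the columns from $1$, and let $R$ bound both numbers. Let $\cA$ be the planar fan with rays $e_1,\alpha_1,\dots,\alpha_{3R},-e_1,-e_2$, where $\alpha_i=(-i,1)$. Note that $\det(\alpha_i,\alpha_{i+1})=1$. Put
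\[
U_\rho=\cone(\alpha_{3\rho-2},\alpha_{3\rho-1}),\qquad U'_\rho=\cone(\alpha_{3\rho-1},\alpha_{3\rho}).
\]
Let $\cI$ consist of $I_0=(-\infty,0]$, of $I_j=[j-1,j]$ for $0<j<N$, and of $I_N=[N-1,\infty)$. Below, $Q'_{\rho j}$ arises from $Q_{\rho j}$ by replacing $U_\rho$ with $U'_\rho$, and (i) will be evident.

For (ii) we may assume that the map $G$ fixes $0$. A continuous function which is affine on the cells of a product subdivision is a sum of functions of the factors. Indeed, for $t,t'$ in one cell of a factor, $G(u,t)-G(u,t')$ is continuous and piecewise constant in $u$.

For (iii) we first normalize the configuration, keeping all signs. Choose as last coordinate a functional that vanishes on none of the planes spanned by the pairs of vectors. If $d=3$, the row of plus signs lets us take it positive on all $b_j$, and we scale these to last coordinate $1$. Each plane meets $\{x_d=1\}$ in a line. Choose a first coordinate which is nonconstant on all these lines and, if $d=3$, negative on the $b_j$. Complete to a positively oriented coordinate system. Finally, replace each pair by an equally oriented pair far out on its line. In this way all vectors get last coordinate $1$, the row vectors get positive first coordinate, and the column vectors get negative first coordinate.

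Let $f:\R^2\to\R^d$ be linear on the cells of $\cA$, sending $\alpha_{3\rho-2},\alpha_{3\rho-1},\alpha_{3\rho}$ to $a_\rho,\frac12(a_\rho+a'_\rho),a'_\rho$ and the remaining ray generators to $a_1$. If $d=4$, define $g$ in the same way from the columns. If $d=3$, let $g:\R\to\R^3$ be continuous with slope $b_j$ on $I_j$ for $j\ge1$, and slope $-b_1$ on $I_0$. Let $\pi$ delete the last coordinate.

\emph{Case (A).} Let $\cQ$ be the product of $\cA$, $\cA$ and the orthants of $\R^{n-4}$, and let $Q_{\rho j}=U_\rho\times U_j\times\R_{\ge0}^{n-4}$. The determinant of $G$ on this cone is the form $\det(\cdot,\cdot,\cdot,\cdot,G(e_5),\dots,G(e_n))$, evaluated on the images of the generators of $U_\rho$ and $U_j$. This form is the pullback of the determinant of $\R^4$ under a linear map, which gives (ii). For (iii) take
\[
G(x)=\bigl(f(x_1,x_2)+g(x_3,x_4),\,|x_5|,\dots,|x_n|\bigr),\qquad h(y)=y_4+\dots+y_n .
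\]

\emph{Case (B).} Let $\cQ$ consist of the three-dimensional sets $\{x:(x_1,x_3)\in U,\ (x_2,x_3)\in V\}$ with $U,V\in\cA$, and let $Q_{\rho j}$ belong to $U_\rho,U_j$. The cells are the four lower octants and the closed cones over the cells of a rectangular grid in the plane $x_3=1$, so they are plain. On this plane $G$ is a difference $\tilde f(x_1)-\tilde g(x_2)$. Let $a,a'$ be the values of $\tilde f$ at $2-3\rho,1-3\rho$, and let $b,b'$ be those of $\tilde g$ at $2-3j,1-3j$. The determinant on $Q_{\rho j}$ is
\[
\det(a-b,\,a'-b,\,a-b')=\det\begin{pmatrix}a&a'&b&b'\\1&1&1&1\end{pmatrix},
\]
which gives (ii). For (iii) take $G(x)=\pi\bigl(f(x_1,x_3)-g(x_2,x_3)\bigr)$ and $h(y)=y_1$.

\emph{Case (C).} Let $\cQ=\cA\times\cI$ and $Q_{\rho j}=U_\rho\times I_j$. Every map is a sum $\tilde f(x_1,x_2)+\tilde g(x_3)$. Its determinant on $Q_{\rho j}$ is $\det(a,a',b)$, where $a,a'$ are the values of $\tilde f$ on the generators of $U_\rho$ and $b$ is the slope of $\tilde g$ on $I_j$. For (iii) take $G(x)=f(x_1,x_2)+g(x_3)$ and $h(y)=y_3$.

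\emph{Case (D).} Let $\cQ$ arise by cutting $\cA$ along the lines $x_2=1,\dots,N-1$, and let $Q_{\rho j}=\{x\in U_\rho:x_2\in I_j\}$. The cells are triangles, half-strips, sectors, trapezoids and truncated sectors, so they are plain. Across an edge on one of the lines, the linear part of $G$ jumps by a matrix $we_2^{\top}$. Where the line crosses a ray of $\cA$, the four jumps sum to zero and the two normals are independent. So $w$ is constant along the line. Hence $G(x)=\tilde f(x)-\tilde g(x_2)$, with $\tilde f$ linear on the cells of $\cA$ and $\tilde g$ affine on those of $\cI$. With $a,a',b$ as in Case (C), the determinant on $Q_{\rho j}$ is
\[
\det(a-b,\,a'-b)=\det\begin{pmatrix}a&a'&b\\1&1&1\end{pmatrix}.
\]
For (iii) take $G(x)=\pi\bigl(f(x)-g(x_2)\bigr)$ and $h(y)=y_1$.

In each case the primed cells are treated by the same computation.
\end{proof}

\begin{theorem}\label{thm:main}
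Fix $n$. Given a rational subdivision $\cP$ of $\R^n$ and a rational nonsingular map $F$ on $\cP$, consider the problem of deciding whether the pattern of $F$ forces surjectivity. This problem is $\forall\R$-complete for every $n\ge2$. It remains so for triangulations if $n\ge3$, for fans if $n\ge3$, and for simplicial fans if $n\ge4$. In each of these four classes, in all smaller dimensions, the pattern forces surjectivity if and only if it is constant on the wide cells.
\end{theorem}
\begin{proof}
The last statement is Proposition~\ref{prop:low}.

A pattern $\sigma$ has a nonsurjective realization if and only if there are a point $y$, affine functions $A_Px+c_P$ which agree on the intersections of the cells, and points $x_P$, such that
\[
\sigma(P)\det A_P>0,\qquad A_Px_P+c_P=y,\qquad x_P\notin P\qquad\text{for all }P\in\cP .
\]
Agreement on the intersections is a system of linear equations which can be computed in polynomial time. So the problem lies in $\forall\R$.

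For hardness it suffices to treat the classes (A)--(D), since each class in the theorem contains one of them in each dimension in question. Given $\chi$, form $S_d$ and $\cQ$. For each entry of $S_d$, prescribe its sign on $Q_{\rho j}$ and $Q'_{\rho j}$. These are two hard cells if the entry is unmarked, and a soft pair if it is marked. Let $(\cP,\sigma)$ be the refinement. It belongs to the same class as $\cQ$.

The rational configuration of Lemma~\ref{lem:tables} yields a rational realization $F$ of $\sigma$, by Lemmas~\ref{lem:base}(iii) and \ref{lem:refine}(a). All this takes polynomial time. Indeed, each generic choice avoids polynomially many rational hyperplanes in a space of fixed dimension, and each small or large constant is obtained from root bounds for polynomially many univariate polynomials of bounded degree.

If $\chi$ is realizable, then $S_d$ is $d$-satisfiable, and $\sigma$ has a nonsurjective realization by Lemmas~\ref{lem:base}(iii) and \ref{lem:refine}(b).

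Conversely, suppose that $\sigma$ has a nonsurjective realization, and take the map on $\cQ$ given by Lemma~\ref{lem:refine}(c). Each row has at most one marked entry. So for each row, all its entries are matched by the unprimed cells, or all are matched by the primed cells. Choosing the row vectors in Lemma~\ref{lem:base}(ii) accordingly shows that $S_d$ is $d$-satisfiable. Hence $\chi$ is realizable.

Thus the pattern of $F$ forces surjectivity if and only if $\chi$ is not realizable.
\end{proof}

\begin{remark}
The dimension bounds for the converse of Lemma~\ref{lem:wide} are sharp without any complexity assumption. Any nonrealizable $\chi$ gives a forcing pattern. This pattern takes both signs on wide cells, because each $\cQ$ has a wide simplicial cell without a prescribed sign.
\end{remark}

Roofs also give a small example in which the degree does not detect the forced surjectivity, and in which the sign of a single polytope is decisive.

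\begin{proposition}\label{prop:zero}
There is a pattern on a subdivision of $\R^2$ with $24$ cells which forces surjectivity, and all of whose realizations have degree zero. After reversing the sign of one bounded cell, it has a nonsurjective realization.
\end{proposition}
\begin{proof}
Cut the first axis into consecutive intervals $I_0,\dots,I_3$ and the second into $J_0,\dots,J_4$. Give $I_i\times J_j$ the sign
\[
\begin{array}{c|ccccc}
 &J_0&J_1&J_2&J_3&J_4\\\hline
I_0&[+]&-&-&-&[+]\\
I_1&+&+&+&-&+\\
I_2&+&+&-&+&+\\
I_3&[-]&+&+&+&[-]
\end{array}
\]
where each of the four quadrants is replaced by its roof, and both pieces get the sign in brackets. By Lemma~\ref{lem:roof}, a realization $F$ arises from a map $G(x)=f(x_1)+g(x_2)$ on the grid by adding multiples of $\varphi$ in the quadrants. If $a_i$ and $b_j$ are the slopes of $f$ and $g$, the determinant of $G$ on $I_i\times J_j$ is $\det(a_i,b_j)$. Put $\beta_j=(\det(a_1,b_j),\det(a_2,b_j))$.

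A realization is obtained from Lemma~\ref{lem:trap} and the choice
\[
a_1=e_1,\quad a_2=e_2,\quad a_3=-a_0=a_1+a_2,\qquad (\beta_j)=\bigl((1,1),(1,1),(2,-1),(-1,2),(1,1)\bigr).
\]

Now let $F$ be any realization. Columns $J_1$ and $J_2$ show that $a_1,a_2$ are independent. Write $a_3=\mu a_1+\nu a_2$. Column $J_1$ excludes $\mu,\nu\le0$, column $J_2$ excludes $\mu\le0\le\nu$, and column $J_3$ excludes $\nu\le0\le\mu$. So $\mu,\nu>0$. Likewise $-a_0$ is a positive combination of $a_1$ and $a_2$. Hence $G$ has sign $+$ along all of row $I_3$ and sign $-$ along all of row $I_0$. By Lemma~\ref{lem:trap}, $F$ maps each quadrant $P$ bijectively onto $\R^2\setminus G(\inte P)$. On $I_3\times\R$ the function $\det(a_3,G(x))$ depends only on $x_2$ and is strictly increasing. So the two quadrants in this row have disjoint images under $G$, and $F$ is surjective.

For $j\in\{0,4\}$, the functional $\det(\cdot,b_j)$ is bounded below on the $G$-images of the two quadrants in column $J_j$. Both functionals are negative at $-a_3$. By (F2), $F$ has a regular value which lies in none of these four images and has no preimage outside the quadrants. It has exactly four preimages, with signs $+,+,-,-$. So the degree is zero.

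Finally, reverse the sign of the rectangle $I_2\times J_2$. The new pattern is realized by $F=G$ with
\[
a_1=e_1,\quad a_2=e_2,\quad a_3=-a_0=a_2-a_1,\qquad (\beta_j)=\bigl((2,1),(1,2),(1,2),(-1,1),(2,1)\bigr).
\]
Here $b_0=b_4$ and $\det(a_3,b_0)<0<\det(a_0,b_0)$. Thus $\det(F(x),b_0)$ is bounded above, and $F$ is not surjective.
\end{proof}

\end{document}
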